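# Minimax rates for linear pooling under the weighted interval score

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecast hubs often score ensembles by the weighted interval score (WIS), which uses $K$ quantiles. Wadsworth and Niemi (2025) fit linear pool weights with a Gibbs posterior based on the continuous ranked probability score (CRPS), and suggest that a WIS-based version may do better. We determine how much any method can achieve in the worst case. We consider $n$ i.i.d. rounds, outcomes and $C$ candidate forecasts on $[0,1]$, and regularly spaced quantile levels, including those of FluSight. For methods that select pool weights, the minimax excess WIS over the best linear pool is, up to absolute constants,

$$\psi_n(C)+\min\Big\{\frac1K,\ \sqrt{\frac{C/K^2+\log(1+C/K)}{n}}\Big\},$$

where $\psi_n(C)$ is the classical rate of convex aggregation. For methods that may issue any forecast, the rate is the same with the term $\log(1+C/K)$ deleted, a gain of up to order $\sqrt K$. With fixed candidate forecasts, the two rates are $1/n+1/\sqrt{Kn}$ and $1/n+1/(K\sqrt n)$. Finally, for every prior chosen before the forecasts are seen, the mean of the WIS-based Gibbs posterior has worst-case excess at least $1/(2K)$ at all sample sizes.

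## 1 Introduction

Public forecasts of disease outbreaks are now commonly ensembles. A forecast hub collects predictive distributions from many teams, combines them, and scores the result once the outcome is known. A standard combination is the *linear pool*, a weighted mixture of the candidate forecasts (Stone, 1961). Fitting its weights by the continuous ranked probability score (CRPS) is a convex quadratic program (Allen et al., 2024). Hubs such as the CDC's FluSight, however, use the *weighted interval score* (WIS), which depends on only $K$ quantiles of a forecast (Bracher et al., 2021).

Wadsworth and Niemi (2025) introduced the stacked Gibbs posterior (SGP), a distribution on pool weights built from the empirical CRPS. They prove its consistency for i.i.d. outcomes and fixed candidate forecasts, and apply it to FluSight, noting that the WIS approaches the CRPS as $K$ grows. They suggest two improvements: building the posterior on the WIS itself, and combining forecasts by something other than a linear pool.

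Existing theory does not say what either change can gain. The optimal rate for learning convex weights under squared loss is known (Tsybakov, 2003; Lecué, 2013). For linear pools under the CRPS, Dombry and Zaoui (2024) give an upper bound of order $\sqrt{C\log n/n}$. Work that fits ensembles by quantile scores mostly combines the quantiles directly (Berrisch and Ziel, 2023; Fakoor et al., 2023; Ray et al., 2023). Neyman and Roughgarden (2021) obtain losses convex in the weights by matching the pooling operator to the score. The linear pool and the WIS are not matched in this way. Nonconvexity is known to slow learning (Lee et al., 1998), but we know of no earlier minimax rate for this pairing.

In this manuscript we find that rate jointly in the sample size $n$, the number of forecasts $C$, and the number of quantiles $K$, for bounded i.i.d. data and regularly spaced levels. We treat both methods that must issue a linear pool and unrestricted methods. In the worst case, the first suggested change cannot bring the excess score below order $1/K$ when the prior is fixed in advance. The second can improve on every weight selection method by a factor of order $\sqrt K$, and by no more.

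Section 2 reviews linear pools and the WIS. Section 3 states the minimax rates and the results for the SGP. Section 4 interprets them for forecast hubs, and section 5 concludes. Proofs are in the appendix.

## 2 Linear pooling and the weighted interval score

Forecasts are cumulative distribution functions (CDFs) of distributions on $[0,1]$, with quantiles $P^{-1}(t)=\inf\{x:P(x)\ge t\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

### 2.1 Linear pooling

A *round* consists of candidate forecasts $P_1,\dots,P_C$ and an outcome $Y\in[0,1]$. We observe $n$ independent rounds from an arbitrary joint law $\mathcal L$. The forecasts may vary between rounds, and none need be correct. For $\omega=(w_1,\dots,w_C)$ in the simplex $\Omega$, the linear pool is $\bar P_\omega=\sum_c w_cP_c$.

### 2.2 The weighted interval score

Let $K\ge3$ be odd, and let the levels $0<\tau_1<\dots<\tau_K<1$ be symmetric about $1/2$. The WIS with its standard weights is (Bracher et al., 2021)

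$$\mathrm{WIS}(P,y)=\frac2K\sum_{k=1}^K\rho_{\tau_k}\big(P^{-1}(\tau_k),y\big),\qquad \rho_\tau(q,y)=(\mathbf 1\{y\le q\}-\tau)(q-y).$$

With $b_x=\mathbf 1\{y\le x\}$, the CRPS is $\int_0^1(P(x)-b_x)^2dx$. Write $N(p)=K^{-1}\#\{k:\tau_k\le p\}$.

**Definition 1.** The levels are *regular* if

1. $|N(p)-p|\le 2/K$ for all $p\in[0,1]$, and
2. for some $h>0$, the levels in $[1/4,3/4]$ are exactly the points of $1/2+h\mathbb Z$ in that interval.

The levels $k/(K+1)$ and $(2k-1)/(2K)$ are regular. So are the 23 FluSight levels $0.01,0.025,0.05,0.10,\dots,0.95,0.975,0.99$. We assume regular levels throughout.

The next proposition specializes the threshold representation of quantile scores (Ehm et al., 2016).

**Proposition 1.** *For $p,b\in[0,1]$ let*

$$\ell(p,b)=\frac2K\sum_k(\tau_k-b)\mathbf 1\{p\ge\tau_k\},\qquad \Delta(p,b)=\ell(p,b)-p^2+2pb .$$

*Then $|\Delta|\le 8/K$, and*

$$\mathrm{WIS}(P,y)=1-y+\int_0^1\ell(P(x),b_x)\,dx=\mathrm{CRPS}(P,y)+\int_0^1\Delta(P(x),b_x)\,dx. \tag{1}$$

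## 3 Minimax rates and the stacked Gibbs posterior

Let $W(\omega)$ and $G(\omega)$ be the expected WIS and CRPS of $\bar P_\omega$, and let $W_n$ and $G_n$ be their sample versions. A *method* uses the sample and the candidate forecasts of a new round to issue a forecast $\hat P$, possibly at random. Its excess score on the new round is

$$\mathcal E=E[\mathrm{WIS}(\hat P,Y)\mid\text{sample}]-\inf_{\omega\in\Omega}W(\omega).$$

A *weight selection method* computes $\hat\omega$ from the sample and issues $\bar P_{\hat\omega}$. Its excess is $\mathcal E(\hat\omega)=W(\hat\omega)-\inf W$.

**Definition 2.** The minimax excess scores $\mathcal R^{\rm pool}$ and $\mathcal R^{\rm all}$ are the infima of $\sup_{\mathcal L}E\,\mathcal E$ over weight selection methods and over all methods, respectively. The subscript "fix" restricts the supremum to laws with nonrandom candidate forecasts.

### 3.1 Forecasts that vary between rounds

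The optimal rate of convex aggregation under squared loss (Tsybakov, 2003), truncated at one, is

$$\psi_n(C)=\begin{cases}C/n,& C\le\sqrt n,\\ \min\big\{1,\sqrt{\log(eC/\sqrt n)/n}\big\},& C>\sqrt n.\end{cases}$$

**Theorem 1.** *Let $\Gamma=C/K^2+\log(1+C/K)$. For all $n\ge1$, $C\ge2$ and regular levels,*

$$\mathcal R^{\rm pool}\asymp\psi_n(C)+\min\Big\{\frac1K,\sqrt{\frac\Gamma n}\Big\},\qquad \mathcal R^{\rm all}\asymp\psi_n(C)+\min\Big\{\frac1K,\frac1K\sqrt{\frac Cn}\Big\}.$$

*The first rate is attained by any $\hat\omega$ with $W_n(\hat\omega)\le\inf W_n+1/n$. The second is attained by the ensemble in section 3.2.*

The two parts of $\Gamma$ have different causes. The event $\{\bar P_\omega(x)\ge\tau_k\}$ is a halfspace in $\omega$, so the WIS contains a linear classification problem with stakes $1/K$. This gives the term $C/K^2$.

The logarithm arises because a mixture of such halfspace terms can cancel the curvature of the CRPS exactly, on a set of pools with diameter of order $K^{-1/2}$. On that set the risk is linear in $\omega$, so nothing is gained by hedging between plausible weights. This cancellation is the main construction of the paper (appendix A.7).

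### 3.2 An ensemble outside the linear pool

Like the SGP, the ensemble attaining $\mathcal R^{\rm all}$ uses a distribution $\mu$ on the weights. It combines the quantiles of the corresponding pools instead of averaging the weights.

The CDF $N\circ P$ puts mass $1/K$ on each of the $K$ quantiles of $P$. For finitely supported $\mu$, let $u_\mu=\int N\circ\bar P_\omega\,d\mu(\omega)$, and issue a forecast with quantiles

$$q_k=K\int_{(k-1)/K}^{k/K}u_\mu^{-1}(t)\,dt,\qquad k=1,\dots,K. \tag{2}$$

To choose $\mu$, define

$$\bar\ell(u,b)=2\int_0^u(\tau_{\lceil Kt\rceil}-b)\,dt,\qquad \bar W(\mu)=E\Big[1-Y+\int_0^1\bar\ell(u_\mu(x),b_x)\,dx\Big],$$

$$S(\mu)=\tfrac12\bar W(\mu)+\tfrac12\int W\,d\mu .$$

Take any $\hat\mu$ that minimizes the sample version $S_n$ to within $1/n$. This criterion adapts $Q$-aggregation (Lecué and Rigollet, 2014) to a loss that is strongly convex only at scales above $1/K$.

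### 3.3 Fixed forecasts

The consistency theorem of Wadsworth and Niemi (2025) concerns candidate forecasts that never change. In that setting the rates do not depend on $C$.

**Theorem 2.** *For all $n\ge1$, $C\ge2$ and regular levels,*

$$\mathcal R^{\rm pool}_{\rm fix}\asymp\frac1n+\frac1{\sqrt{Kn}},\qquad \mathcal R^{\rm all}_{\rm fix}\asymp\frac1n+\frac1{K\sqrt n}.$$

Theorems 1 and 2 remain true if the candidate forecasts must be continuous (appendix A.7).

### 3.4 The SGP under the two scores

For a prior $\pi$ and learning rate $\eta>0$, the CRPS-based SGP is proportional to $\exp\{-\eta nG_n(\omega)\}\pi(d\omega)$. The WIS-based SGP has $W_n$ in place of $G_n$. Following Wadsworth and Niemi (2025), the ensemble uses the posterior mean $\bar\omega$.

**Theorem 3.** *Let $C\ge2$ and let the levels be regular.*

*(a) For every prior $\pi$ there are fixed candidate forecasts and a law of $Y$ for which the WIS-based SGP has $\mathcal E(\bar\omega)\ge1/(2K)$ for every $n$ and every $\eta$, even a data-driven one. For a Dirichlet prior and one given pair $(n,\eta)$, the same bound holds in an example where the minimizers of $W$ have positive prior probability.*

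*(b) With the uniform Dirichlet prior, the CRPS-based SGP satisfies, for every $\mathcal L$,*

$$E\,\mathcal E(\bar\omega)\lesssim\psi_n(C)+\frac C{\eta n}+\frac1K .$$

Part (a) holds because the best weights can occupy an arbitrarily thin set. Livni and Moran (2020) study a related obstacle for priors on threshold classifiers.

## 4 Consequences for forecast hubs

**Short training records.** If $n\le K^2\Gamma$, then $\mathcal R^{\rm pool}\asymp\psi_n(C)+1/K$. By theorem 3(b), the CRPS-based SGP with a large enough learning rate is then already rate optimal among weight selection methods. When $C\le\sqrt n$, any $\eta\ge1$ suffices. For $K=23$ and $C=10$ the threshold $K^2\Gamma$ is about 200, against 29 weeks in the FluSight analysis of Wadsworth and Niemi (2025). This comparison is only indicative, since it ignores constants and serial dependence.

**Long training records.** If $C\le K$ and $n\ge CK$, then $\mathcal R^{\rm pool}\asymp\sqrt{C/(Kn)}$. The excess CRPS of the pool minimizing $G_n$ is at most of order $C/n$ (appendix A.8). Thus two scores that differ by $O(1/K)$ have different rates in $n$. Once $n\ge CK^2$, the ensemble (2) improves on every weight selection method by a factor of order $\sqrt K$ in the worst case.

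**Many forecasters.** No method guarantees an excess WIS below a small constant times $1/K$ unless $n\gtrsim C$. The same accuracy in excess CRPS needs only of order $K^2\log C$ rounds.

## 5 Discussion

We determined the minimax excess WIS relative to the best linear pool, for fixed and varying forecasts, with and without the requirement of issuing a pool. As $n$ grows, the CRPS-based SGP with the uniform prior comes within order $1/K$ of the best pool. Substituting the WIS into the posterior does not improve that order in the worst case.

The results have limitations. The upper bounds assume bounded outcomes and i.i.d. rounds. The lower bounds use forecasts whose CDFs are nearly flat close to a quantile level, as happens with discrete outcomes or well separated modes. If all forecast densities are bounded away from zero, faster rates may hold, and we have not determined them.

We also give no efficient algorithm for the optimal methods. By equation (9) below, minimizing $W_n$ includes minimizing the training error of a halfspace, which is NP-hard (Guruswami and Raghavendra, 2009).

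## Appendix: Proofs of proposition 1 and theorems 1–3

Write $\psi=\psi_n(C)$ and $\zeta=K^{-1}\sqrt{C/n}$. Note that

$$1/n\le\min\{C/n,n^{-1/2}\}\le\psi\le C/n .$$

The symbol $\mathbb E$ denotes the mean over one round, $\mathbb E_n$ the sample mean, and $\varepsilon_1,\dots,\varepsilon_n$ independent random signs. Approximate minimizers are taken to be measurable. The term "const" denotes a quantity that does not depend on the forecast issued.

### A.1 Proof of proposition 1

The derivative of $\rho_\tau(q,y)$ in $q$ is $\mathbf 1\{y\le q\}-\tau$ almost everywhere, and $P^{-1}(t)\le x$ exactly when $P(x)\ge t$. Hence

$$\rho_\tau(P^{-1}(t),y)=(1-\tau)(1-y)+\int_0^1(\tau-b_x)\mathbf 1\{P(x)\ge t\}\,dx. \tag{3}$$

Sum over $t=\tau=\tau_k$, using that the levels average $1/2$. This gives the first equality in (1), and expanding the square in the CRPS gives the second. Integration by parts gives

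$$\Delta(p,b)=2\int_0^p(t-b)\,d(N(t)-t)=2(p-b)(N(p)-p)-2\int_0^p(N(t)-t)\,dt,$$

so $|\Delta|\le8/K$. ∎

We record two consequences. First, for $p,r\in[0,1]$,

$$\ell(p,r)-\ell(r,r)=\frac2K\sum_{k:\ p\wedge r<\tau_k\le p\vee r}|\tau_k-r|,\qquad \big|\ell(p,r)-\ell(r,r)-(p-r)^2\big|\le\frac{8|p-r|}K. \tag{4}$$

Second, counting the levels in $[1/4,3/4]$ by each part of definition 1 gives $|1/h-K|\le10$. So with $\beta=1/(4K+40)$, the only level in $[1/2-2\beta,1/2+2\beta]$ is $1/2$. If $K\ge100$, then $h\le1/90$ and $h\asymp1/K$.

### A.2 Four lemmas

Lemmas 1, 2 and 4 are standard, and we include their short proofs. The use of negative quadratic terms in lemmas 1 and 2 follows Liang et al. (2015).

**Lemma 1.** *For uniformly bounded families $H_t,R_t$ of functions of a round,*

$$E\sup_t\{(\mathbb E-\mathbb E_n)H_t-(\mathbb E+\mathbb E_n)R_t\}\le2E\sup_t\mathbb E_n[\varepsilon H_t-R_t].$$

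*If $H_t=\Psi(g_t)$, where $\Psi$ is $L$-Lipschitz and may depend on the round, then replacing $H_t$ by $Lg_t$ does not decrease the right side.*

*Proof.* Replace $\mathbb E$ by the mean over an independent sample, using Jensen's inequality. Swap the $i$th rounds of the two samples according to $\varepsilon_i$, which leaves the sum of the $R_t$ terms unchanged, and split the supremum.

For the second claim, condition on all but one sign and collect the other terms in $a_t$. The mean of the unnormalized supremum over that sign is $\frac12\sup_{t,t'}\{a_t+a_{t'}+\Psi(g_t)-\Psi(g_{t'})\}$. By symmetry in $t,t'$, this is at most the same expression with $L(g_t-g_{t'})$. Repeat for each sign. ∎

In lemmas 2 and 3, fix $n$ points $(z,b)\in[0,1]^C\times[0,1]$ and a vector $v\in\Omega$. Put $p_\omega=\langle\omega,z\rangle$ and $g_\omega=p_\omega-p_v$. We will apply them with $z=(P_1(x),\dots,P_C(x))$ and then integrate over $x$.

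**Lemma 2.** *For $\kappa>0$,*

$$E\sup_\omega\mathbb E_n[\varepsilon g_\omega-\kappa g_\omega^2]\le B(\kappa):=\min\Big\{1,\ \frac C{\kappa n},\ \inf_{m\in\mathbb N}\Big(\frac{m\log(e+eC/m)}{\kappa n}+\frac\kappa m\Big)\Big\}.$$

*Proof.* The first bound holds because $|g_\omega|\le1$. The vectors $g_\omega\in\mathbb R^n$ lie in a subspace of dimension at most $C$, with orthogonal projection $\Pi$. The supremum over that subspace is $|\Pi\varepsilon|^2/(4\kappa n)$, which gives the second bound.

For the third we use Maurey's sampling argument. Let $\tilde\omega$ be the average of $m$ vertices of $\Omega$ drawn independently from $\omega$. Then $g_{\tilde\omega}$ has mean $g_\omega$ and variance at most $1/(4m)$ at each point. At a cost of $\kappa/(4m)$, the supremum may therefore be restricted to the $\binom{C+m-1}m\le(e+eC/m)^m$ such averages. Each satisfies $E\exp\{2\kappa n\,\mathbb E_n[\varepsilon g-\kappa g^2]\}\le1$. So the expected maximum is at most the logarithm of their number divided by $2\kappa n$. ∎

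Changing $\kappa$ by a constant factor changes $B(\kappa)$ by at most a constant factor. Also $B(1)\lesssim\psi$: when $C>\sqrt n$ and $\psi<1$, take $m=\lceil1/\psi\rceil$.

**Lemma 3.** *For $\varrho>0$,*

$$E\sup_{\omega:\ \mathbb E_ng_\omega^2\le\varrho^2}\big|\mathbb E_n[\varepsilon\Delta(p_\omega,b)]\big|^2\lesssim\zeta^2\log\big(2+K\min\{\varrho,C^{-1/2}\}\big).$$

*Proof.* We use two facts about $L^2(\mathbb E_n)$ (van der Vaart and Wellner, 1996, sections 2.2 and 2.6).

- The indicators $\mathbf 1\{f\ge0\}$, with $f$ in a $D$-dimensional vector space, have $\delta$-nets of log-cardinality $\lesssim D\log(e/\delta)$ for $0<\delta<1$.
- A class bounded by 8 with covering numbers $\mathcal N(t)$ satisfies $(E\sup_f|\mathbb E_n\varepsilon f|^2)^{1/2}\lesssim n^{-1/2}\int_0^8\sqrt{1+\log\mathcal N(t)}\,dt$.

Let $A=2+K\min\{\varrho,C^{-1/2}\}$ and $0<\delta<1$. The relevant functions $p_\omega$ have a $(\delta/K)$-net of size $(1+2K\varrho/\delta)^C$, by comparing volumes. They also have one of size $(e+em/C)^C$ with $m=\lceil K^2/\delta^2\rceil$, by the sampling argument of lemma 2. Both nets consist of pools, and the smaller has log-cardinality $\lesssim C\log(A/\delta)$.

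Fix a net element $p_0$. At each point, at most six levels $t_1,\dots,t_6$ lie within $1/K$ of $p_0$, by definition 1. Define

$$H_\omega=K\Delta(p_0,b)+\sum_{j\le6}2(t_j-b)\big(\mathbf 1\{p_\omega\ge t_j\}-\mathbf 1\{p_0\ge t_j\}\big),$$

with absent terms set to zero. Where $|p_\omega-p_0|\le1/K$, we have

$$K\Delta(p_\omega,b)-H_\omega=K\{(p_0-b)^2-(p_\omega-b)^2\}.$$

Elsewhere this difference is at most $8+8+12=28$ in absolute value. So everywhere $|K\Delta(p_\omega,b)-H_\omega|\le28K|p_\omega-p_0|$.

The $t_j$ do not depend on $\omega$, so the first fact applies to each of the six families of indicators with $D\le C+1$. Hence the functions $K\Delta(p_\omega,b)$ have a $40\delta$-net of log-cardinality $\lesssim C\log(A/\delta)$. The second fact finishes the proof. ∎

**Lemma 4.** *Let $M\ge2$, and suppose $n\chi^2(\mathcal L_i,\mathcal L_0)\le\frac12\log M$ for $i=1,\dots,M$. If statistics $\phi_i\ge0$ of $n$ rounds satisfy $\sum_i\phi_i\le1$, then $M^{-1}\sum_iE_i(1-\phi_i)\ge1/7$.*

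*Proof.* Each likelihood ratio has second moment at most $M^{1/2}$ under $\mathcal L_0^n$, and $\sum_i\phi_i^2\le1$. The Cauchy–Schwarz inequality gives $\sum_iE_i\phi_i\le M^{3/4}$. Finally, $1-2^{-1/4}>1/7$. ∎

### A.3 Upper bound on $\mathcal R^{\rm pool}$

Let $\omega^*$ minimize $G$, and put $d^2(\omega)=\mathbb E\int(\bar P_\omega-\bar P_{\omega^*})^2dx$. First-order optimality of $\omega^*$ and proposition 1 give

$$d^2(\omega)\le G(\omega)-G(\omega^*)\le\mathcal E(\omega)+16/K. \tag{5}$$

For $0<\kappa\le1/2$ let

$$T^\pm_\kappa=\sup_\omega\big\{\pm[(G-G_n)(\omega)-(G-G_n)(\omega^*)]-\kappa d^2(\omega)\big\}.$$

Move the supremum inside the integral over $x$. With $v=\omega^*$ and $H_\omega=(p_\omega-b)^2-(p_v-b)^2$, the expression at $x$ is

$$(\mathbb E-\mathbb E_n)[\pm H_\omega-\kappa g_\omega^2/2]-(\mathbb E+\mathbb E_n)[\kappa g_\omega^2/2].$$

The first bracket is a 3-Lipschitz function of $g_\omega$. Lemmas 1 and 2 therefore give

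$$E\,T_\kappa^\pm\lesssim B(\kappa). \tag{6}$$

Let $V=\sup_\omega|(W-G)(\omega)-(W_n-G_n)(\omega)|$, so that $V\le16/K$. Symmetrization and lemma 3 with $\varrho=1$ give

$$EV\lesssim\zeta\sqrt{\log(2+K/\sqrt C)}\lesssim\sqrt{\Gamma/n}.$$

For the last step, bound the logarithm by a constant times $K$ if $C\le K$, and by a constant times $1+K^2/C$ otherwise.

For any $\omega$, the definition of $\hat\omega$ gives

$$W(\hat\omega)-W(\omega)\le T_\kappa^++T_\kappa^-+\kappa d^2(\hat\omega)+\kappa d^2(\omega)+2V+1/n.$$

Apply (5), let $\mathcal E(\omega)\to0$, and move $\kappa\mathcal E(\hat\omega)$ to the left. Then

$$E\,\mathcal E(\hat\omega)\lesssim B(\kappa)+\kappa/K+EV+1/n.$$

If $\sqrt{\Gamma/n}\ge1/K$, take $\kappa=1/2$ to obtain $\psi+1/K$. Otherwise take $\kappa=\frac K2\sqrt{\Gamma/n}$. The bound $C/(\kappa n)$ when $C\le K$, and the choice $m=K$ when $C>K$, give

$$B(\kappa)\lesssim\frac{K\log(1+C/K)}{\kappa n}+\frac\kappa K\lesssim\sqrt{\Gamma/n}.$$

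The total is then $\lesssim\sqrt{\Gamma/n}+\psi$. ∎

### A.4 Upper bound on $\mathcal R^{\rm all}$

By convexity of $\rho_{\tau_k}$ and (3), the forecast (2) has expected WIS at most $\bar W(\mu)$. Also $\bar\ell(N(p),b)=\ell(p,b)$, so $\bar W(\delta_\omega)=S(\delta_\omega)=W(\omega)$.

**A basic inequality.** The function $\bar\ell(\cdot,b)$ is convex and 2-Lipschitz. By definition 1, $\bar\ell(u,b)-u^2+2ub$ is $(4/K)$-Lipschitz in $u$. For a random $X\in[0,1]$, the gap $E\bar\ell(X,b)-\bar\ell(EX,b)$ is thus nonnegative and at least $\operatorname{Var}X-\frac4K\sqrt{\operatorname{Var}X}$. Hence for $0<\kappa\le1/8$,

$$E\bar\ell(X,b)-\bar\ell(EX,b)\ge4\kappa(\operatorname{Var}X-16/K^2). \tag{7}$$

Fix $v\in\Omega$. At threshold $x$ put

$$e_\omega=N(p_\omega)-N(p_v),\qquad \bar e_\mu=\int e_\omega\,d\mu,\qquad R_\mu=\int e_\omega^2\,d\mu .$$

Applying (7) to $N(p_\omega)$ with $\omega\sim\mu$ gives

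$$\bar W(\mu)\le S(\mu)-\kappa\,\mathbb E\!\int(R_\mu-\bar e_\mu^2)\,dx+32\kappa/K^2.$$

Next use $S_n(\hat\mu)\le S_n(\frac12\hat\mu+\frac12\delta_v)+1/n$, and apply (7) to a fair choice between $u_{\hat\mu}$ and $N(p_v)$. This gives

$$S_n(\hat\mu)\le W_n(v)-\kappa\,\mathbb E_n\!\int\bar e_{\hat\mu}^2\,dx+64\kappa/K^2+2/n.$$

Let $\Psi(t)=\frac12\{\bar\ell(N(p_v)+t,b)-\bar\ell(N(p_v),b)\}$. Adding the two inequalities shows that $\bar W(\hat\mu)-W(v)$ is at most $96\kappa/K^2+2/n$ plus the integral over $x$ of

$$\sup_\mu\Big\{(\mathbb E-\mathbb E_n)\Big[\Psi(\bar e_\mu)+\kappa\bar e_\mu^2+\int\big(\Psi(e_\omega)-\tfrac\kappa2e_\omega^2\big)d\mu\Big]-\tfrac\kappa2(\mathbb E+\mathbb E_n)R_\mu\Big\}.$$

**Reduction to single pools.** Symmetrize by lemma 1. Split the supremum into the part involving $\bar e_\mu$ and the part integrated against $\mu$, giving each half of the $R_\mu$ term. Both $\Psi(t)+\kappa t^2$ and $\Psi(t)-\kappa t^2/2$ are 2-Lipschitz on the relevant range.

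In the first part, the second claim of lemma 1 leaves an expression linear in $\mu$, whose supremum may be taken over point masses. In the second part, pass to point masses first and then apply that claim. The expectation of the display is therefore at most

$$4E\sup_\omega\mathbb E_n[2\varepsilon e_\omega-\kappa e_\omega^2/4].$$

Let $\nu_\omega=N(p_\omega)-p_\omega=\frac12\{\Delta(p_\omega,0)-\Delta(p_\omega,1)\}$, so that $|\nu_\omega|\le2/K$. Then $e_\omega=g_\omega+\nu_\omega-\nu_v$ and $e_\omega^2\ge g_\omega^2/2-16/K^2$. The term $\mathbb E_n\varepsilon\nu_v$ has mean zero. By lemma 2,

$$E\bar W(\hat\mu)-W(v)\lesssim B(\kappa)+B'+\frac\kappa{K^2}+\frac1n,\qquad B'=\sup_xE\sup_\omega\mathbb E_n\Big[\varepsilon\nu_\omega-\frac{\kappa g_\omega^2}{32}\Big]. \tag{8}$$

**Bounding $B'$.** Clearly $B'\le2/K$. Lemma 3 with $\varrho=1$ gives $B'\lesssim\zeta(1+K/\sqrt C)=\zeta+n^{-1/2}$.

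For a third bound, let $X_j$ be the supremum of $|\mathbb E_n\varepsilon\nu_\omega|$ over $\mathbb E_ng_\omega^2\le4^j/K^2$, and let $Z=\sum_{j\ge0}2^{-j}X_j$. Lemma 3 gives $EX_j^2\lesssim(j+1)\zeta^2$, so $EZ^2\lesssim\zeta^2$. If $\mathbb E_ng_\omega^2=\varrho^2$, then $\mathbb E_n\varepsilon\nu_\omega\le(1+2K\varrho)Z$. Maximizing over $\varrho$ gives

$$B'\le\sup_xE[Z+32K^2Z^2/\kappa]\lesssim\zeta+C/(\kappa n).$$

If $\zeta\le K^{-2}$, take $\kappa=K^2\zeta/8$, and (8) is $\lesssim\zeta+1/n$. Otherwise take $\kappa=1/8$. Then $K^{-2}\le\min\{1/K,\zeta\}$ and $B(\kappa)\lesssim\psi$, while the three bounds on $B'$ give $B'\lesssim\min\{1/K,\zeta\}+\psi$. Since $v$ was arbitrary, the proof is complete. ∎

### A.5 Proof of theorem 2

**Upper bounds.** Let $F$ and $F_n$ be the true and empirical CDFs of $Y$. Put $D=\|F_n-F\|$ in $L^2[0,1]$, so that $ED^2\le1/(4n)$. By (4), $F$ scores at least as well as every pool, and issuing $F_n$ has excess at most $D^2+8D/K$. This bounds $\mathcal R^{\rm all}_{\rm fix}$.

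By (1), $(W-W_n)(\omega)=\text{const}+2\langle N\circ\bar P_\omega,F_n-F\rangle$. Hence for every $\omega$,

$$W(\hat\omega)-W(\omega)\le2D\{d(\hat\omega)+d(\omega)+4/K\}+1/n.$$

With (5), this gives $\mathcal E(\hat\omega)\le2D\{\sqrt{\mathcal E(\hat\omega)}+12/\sqrt K\}+1/n$. Therefore $E\,\mathcal E(\hat\omega)\le3/n+24/\sqrt{Kn}$.

For both lower bounds, let $Y\in\{0,1\}$ with $P(Y=0)=r=1/2\pm\gamma$ and $\gamma\le1/(4\sqrt n)$. Lemma 4 applies with $M=2$ and reference value $r=1/2$.

**Lower bound for all methods.** Take $\gamma=1/(4\sqrt n)$. Let $P_1$ be the point mass at 0 and the other forecasts the point mass at 1, so that $F$ is a pool. The interval $[1/2,1/2+\gamma/2]$ contains at least $\max\{1,K\gamma/2-4\}\gtrsim1+K\gamma$ levels, and so does its mirror image.

By (4), each $x$ at which $\mathbf 1\{\hat P(x)\ge1/2\}\ne\mathbf 1\{r>1/2\}$ costs at least a constant times $\gamma/K+\gamma^2$. Apply lemma 4 to the Lebesgue measures of $\{x\in[0,1):\hat P(x)\ge1/2\}$ and its complement. This gives $\mathcal R^{\rm all}_{\rm fix}\gtrsim1/n+1/(K\sqrt n)$.

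**Lower bound for pools.** The previous bound suffices unless $n\ge K\ge100$. In that case let $\alpha$ be the smallest level in $[1/4,3/4]$, so that $\alpha\le0.27$. Let $s$ be the largest number $(J+\frac12)h\le\sqrt h/3$ with integer $J\ge0$. Then $s\asymp K^{-1/2}$. Put $\gamma=\min\{s,1/(4\sqrt n)\}$.

Take $P_2=\dots=P_C$, and choose $P_1,P_2$ so that, with $t=w_1$,

$$\bar P_\omega(x)=\begin{cases}\alpha+\epsilon(t-1+\delta),&0\le x<1/3,\\ 1/2+s(2t-1),&1/3\le x<2/3,\\ 1-\alpha+\epsilon(t-\delta),&2/3\le x<1.\end{cases}$$

Here $0<\delta<h/(4s)$. The constant $\epsilon>0$ is small enough that these are CDFs and the outer values cross no level other than $\alpha$ and $1-\alpha$. By (1),

$$3W(t)=\text{const}+\ell\big(\tfrac12+s(2t-1),r\big)-\tfrac2K(r-\alpha)\mathbf 1\{t\ge1-\delta\}-\tfrac2K(1-\alpha-r)\mathbf 1\{t<\delta\}.$$

Thus $W$ is constant on $[0,\delta)$ and on $[1-\delta,1]$. For $r=1/2\pm\gamma$,

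$$3\{W(0)-W(1)\}=\pm\frac{2(2J+3)\gamma}K,$$

which has magnitude $\gtrsim s\gamma$. For $t$ between the two end intervals, (4) shows that $3W(t)$ exceeds its value at the better endpoint by at least

$$\tfrac2K\big(\tfrac12-\alpha-Js\big)\ge\tfrac2K\big(0.23-\tfrac19\big)\gtrsim s\gamma.$$

So choosing the wrong half of $[0,1]$ costs $\gtrsim s\gamma\asymp(Kn)^{-1/2}$. Lemma 4 finishes the proof. ∎

### A.6 Lower bound on $\mathcal R^{\rm all}$

For $C=2$, both lower bounds in theorem 1 follow from theorem 2. Assume $C\ge3$, and let $m_0=\lfloor(C-1)/2\rfloor\ge C/4$.

In each round below, forecast $c$ puts mass $z_c$ at 0 and $1-z_c$ at 1. The outcome lies in $\{0,1\}$ and equals 0 with conditional probability $r$. We may reveal to the method all auxiliary variables that generate $z$. We use two kinds of rounds.

A *threshold round* has $z_c=1/2+\beta a_c$ for some $a\in[-2,2]^C$. Then

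$$\ell(\langle\omega,z\rangle,r)=\text{const}+\frac{1-2r}K\mathbf 1\{\langle\omega,a\rangle\ge0\}. \tag{9}$$

Since the weights sum to one, any non-strict affine inequality in $\omega$ can be encoded this way.

For a *signal round*, choose an integer $1\le m\le m_0$ and form $m$ blocks of $M=\lfloor(C-1)/m\rfloor\ge2$ forecasters. At least one spare forecaster remains. Since $1+C/m\le M+2\le M^2$, we have $\log M\ge\frac12\log(1+C/m)$. Given $\sigma\in\{1,\dots,M\}^m$, independent signs $\xi_{ji}$, and an independent offset $U\in[0,1/8]$, set

$$z_{ji}=\tfrac12+U+\tfrac18\xi_{ji},\qquad z_{\rm spare}=\tfrac12+U,\qquad r=\tfrac12+U+\tfrac\gamma8\sum_j\xi_{j\sigma_j},$$

where $\gamma\le\min\{1/m,\sqrt{\log M/n}\}$. Fix all coordinates of $\sigma$ except the $j$th, and take the reference law with the $j$th summand deleted. The $\chi^2$-divergence is at most $(\gamma/8)^2/(3/16)=\gamma^2/12$, so lemma 4 applies to $\sigma_j$.

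In each construction we average over the unknown parameter, drawn uniformly.

**Step 1: $\mathcal R^{\rm all}\gtrsim\min\{K^{-2},\zeta\}$.** This is the usual classification argument (Devroye et al., 1996, chapter 14). Draw $J$ uniformly from $\{1,\dots,C-1\}$, and use the threshold round for $w_J\ge1/C$. Let $r=1/2+\gamma\sigma_J$, with $\sigma\in\{\pm1\}^{C-1}$ and $\gamma=\min\{\beta,\frac14\sqrt{(C-1)/n}\}$.

Some pool is on the correct side of $1/2$ for every $J$, and by (4) it is optimal among all forecasts. Being on the wrong side costs at least $2\gamma/K$. The $\chi^2$-divergence from the law with $\sigma_j=0$ is $4\gamma^2/(C-1)\le1/(4n)$. Applying lemma 4 to each $j$ as in appendix A.5 gives average excess at least $2\gamma/(7K)$.

**Step 2: $\mathcal R^{\rm all}+32/K^2\gtrsim\psi$.** Use signal rounds with $U=0$ and the largest permitted $\gamma$. Then $r$ is itself the value of a pool. By (4), $\mathcal E\ge\frac12\mathbb E\int(\hat P(x)-r)^2dx-32/K^2$.

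Put $\hat a_{ji}=8\,\mathbb E[\xi_{ji}\int\hat P(x)dx]$, and let $\mathbf e_i$ be the unit vectors of $\mathbb R^M$. Jensen's and Bessel's inequalities give

$$\mathcal E+32/K^2\ge\frac1{128}\sum_j|\hat a_j-\gamma\mathbf e_{\sigma_j}|^2 .$$

Apply lemma 4 with $\phi_i=\mathbf 1\{|\hat a_j-\gamma\mathbf e_i|<\gamma/2\}$. The average of the right side is then

$$\gtrsim m\gamma^2\gtrsim\min\{1/m,\ m\log(1+C/m)/n\}.$$

If $C\le\sqrt n$, take $m=m_0$. Otherwise let $L=\log(eC/\sqrt n)$ and take $m=\min\{m_0,\lceil\sqrt{n/L}\rceil\}$. Then $\frac14\sqrt{n/L}\le m\le2\sqrt n$, so $\log(1+C/m)\gtrsim L$. In both cases the minimum is $\gtrsim\psi$.

**Step 3: $\mathcal R^{\rm all}\gtrsim\min\{1/K,\zeta\}$ when $C\ge800K^2$.** We hide a direction behind an even function, in the manner of Diakonikolas et al. (2017). Let $d=m_0$ and $Z\sim N(0,I_d)$, and let $v\in\{\pm d^{-1/2}\}^d$ be unknown. With $t_0$ the upper quartile of $N(0,1)$, put

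$$H_v(Z)=\operatorname{sign}(|\langle v,Z\rangle|-t_0),\qquad r=\tfrac12+\gamma H_v(Z),\qquad\gamma=\tfrac18\min\{1,\sqrt{d/n}\}.$$

Use threshold rounds with $a=(Z,-Z,-t_0)/\max\{1,|Z|_\infty\}$, padded with a zero if needed.

We have $\ell(p,r)=\ell(p,\frac12)-2\gamma H_vN(p)$, and every pool minimizes the first term. The pool with $\omega$ proportional to $(v^+,v^-,1)$ crosses the level $1/2$ exactly when $\langle v,Z\rangle\ge t_0$. Since $\mathbb EH_v=0$ and $\mathbb E[H_v\mathbf 1\{\langle v,Z\rangle\ge t_0\}]=1/4$, every method has

$$\mathcal E\ge\frac\gamma{2K}-2\gamma\,\mathbb E[\hat fH_v],\qquad \hat f=\int_0^1N(\hat P(x))\,dx\in[0,1].$$

The Hermite expansion of $\operatorname{sign}(|t|-t_0)$ has unit norm and only even degrees of at least two. Hence $c_{vv'}=\mathbb E[H_vH_{v'}]$ lies in $[0,\langle v,v'\rangle^2]$.

Let $L_v$ be the likelihood ratio of the sample against $r\equiv1/2$, so that $E_0L_vL_{v'}=(1+4\gamma^2c_{vv'})^n$. For independent $v,v'$ put $X=d\langle v,v'\rangle^2$. By the Cauchy–Schwarz inequality,

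$$\big(E_vE_0L_v\,\mathbb E[\hat fH_v]\big)^2\le E_{v,v'}\big[(1+4\gamma^2c_{vv'})^nc_{vv'}\big]\le\frac{E[Xe^{X/16}]}d\le\frac{2Ee^{X/4}}d\le\frac3d .$$

The last step uses $Ee^{X/4}\le\sqrt2$, which holds for the square of a normalized sum of signs. Since $d\ge200K^2$, the average excess is at least $\gamma/(4K)$.

**Combining the steps.** If $\zeta\le K^{-2}$, then $\psi\le C/n\le\zeta$, and step 1 suffices. Otherwise steps 1 and 2 together give $\mathcal R^{\rm all}\gtrsim\psi$. Step 3 supplies the remaining term when $C\ge800K^2$. When $C<800K^2$ and $\zeta>K^{-2}$, that term is already covered, because $\zeta\lesssim\min\{C/n,n^{-1/2}\}\le\psi$. ∎

### A.7 Lower bound on $\mathcal R^{\rm pool}$

Since $\mathcal R^{\rm pool}\ge\mathcal R^{\rm all}$, it remains to show

$$\mathcal R^{\rm pool}\gtrsim\min\big\{1/K,\sqrt{\log(1+C/K)/n}\big\}. \tag{10}$$

For $K<100$ this follows from appendix A.6, because $\log(1+C/K)\le100\,C/K^2$. So let $K\ge100$ and $C\ge3$, and set

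$$m=\min\Big\{m_0,\Big\lfloor\frac1{16h}\Big\rfloor\Big\},\qquad s=4\sqrt{\frac hm},\qquad\gamma=\min\Big\{s,\sqrt{\frac{\log M}n}\Big\},\qquad\lambda=\frac1{64Kh}.$$

Then $m\asymp\min\{C,K\}$, $ms\le1$, $\lambda\asymp1$ and $\lambda s^2=1/(4Km)$. Write $\omega_j=(w_{j1},\dots,w_{jM})$ for the weights in block $j$. Let $J$ be uniform on the blocks and $U'$ uniform on $[0,1]$, independently of the signs. Each round is of one of three types.

- With probability $1/2$, it is a signal round with $U$ uniform on $[0,h]$.
- With probability $1/4$, it is a threshold round for $\langle\omega_J,\xi_J\rangle\ge s\sqrt{U'}$, with $r=1$.
- With probability $1/4$, it is a threshold round for $|\omega_J|_1\le s$, with $r=1$.

In a signal round, both $p=\langle\omega,z\rangle$ and $r$ lie in $[1/4,3/4]$, and $p-r$ does not depend on $U$. Seen from $r$, the relevant levels form a uniformly shifted lattice of spacing $h$. Averaging the first identity in (4) over $U$ therefore gives exactly

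$$\frac2{Kh}\int_0^{|p-r|}t\,dt=\frac{(p-r)^2}{Kh}.$$

Averaging over the signs then gives $\lambda\sum_j|\omega_j-\gamma\mathbf e_{\sigma_j}|^2$.

For the second type, symmetry of the signs gives

$$P\big(\langle\omega_j,\xi_j\rangle\ge s\sqrt{U'}\big)=\frac{E\min\{\langle\omega_j,\xi_j\rangle^2,s^2\}}{2s^2}.$$

Combining the three types by (9), we obtain $W(\omega)=\text{const}+\frac\lambda2\sum_jV_j$, where

$$V_j=|\omega_j|^2-2\gamma w_{j\sigma_j}-E\min\{\langle\omega_j,\xi_j\rangle^2,s^2\}+2s^2\,\mathbf 1\{|\omega_j|_1>s\}.$$

If $|\omega_j|_1\le s$, the truncation is inactive and the quadratic terms cancel, leaving $V_j=-2\gamma w_{j\sigma_j}$. If $|\omega_j|_1>s$, then $V_j\ge-\gamma^2-s^2+2s^2\ge0$.

Giving weight $s$ to each forecaster $(j,\sigma_j)$, and the rest to a spare forecaster, achieves $V_j=-2\gamma s$ for every $j$. Hence

$$\mathcal E(\omega)\ge\lambda\gamma s\sum_j(1-\phi_{j\sigma_j}),\qquad\phi_{ji}=\frac{w_{ji}}s\mathbf 1\{|\omega_j|_1\le s\}.$$

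For each $j$ we have $\sum_i\phi_{ji}\le1$. The threshold rounds do not depend on $\sigma$, so lemma 4 still applies. It gives

$$\mathcal R^{\rm pool}\ge\frac{\lambda\gamma sm}7\gtrsim\min\Big\{h,\sqrt{\frac{hm\log(1+C/m)}n}\Big\}.$$

Since $h\asymp1/K$ and $m\asymp\min\{C,K\}$, this is (10). Theorem 1 is proved. ∎

**Continuous forecasts.** In any of the constructions, replace each forecast, the law of $X$ say, by the law of $(1-\epsilon)X+\epsilon U''$, where $U''$ is independent and uniform on $[0,1]$. This operation commutes with pooling and moves each quantile by at most $\epsilon$. It changes every $W(\omega)$ by at most $2\epsilon$. A method for the smoothed forecasts also defines a method for the original ones. Letting $\epsilon\to0$ shows that the lower bounds in theorems 1 and 2 persist.

### A.8 Proof of theorem 3

**(a)** Write $t=w_1$. Choose $t_0\in(0,1)$ that is neither an atom nor the mean of $t$ under $\pi$. Let $x_0=1/(3-2\tau_1)\le1/2$ and $\delta\in[0,1]$. Take $Y=0$ and $P_2=\dots=P_C$, and choose $P_1,P_2$ so that

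$$\bar P_\omega(x)=\begin{cases}\tau_1+\epsilon(t-t_0+\delta),&0\le x<x_0,\\ 1/2+\epsilon(t_0+\delta-t),&x_0\le x<1.\end{cases}$$

Here $\epsilon>0$ is small enough that these are CDFs and no other level is crossed. Since $2(1-\tau_1)x_0=1-x_0$, equation (1) gives

$$W_n(\omega)=W(\omega)=\text{const}-\frac{1-x_0}K\mathbf 1\{|t-t_0|\le\delta\}.$$

For $\delta=0$, the posterior equals the prior for all $n$ and $\eta$. Its mean has $t\ne t_0$, so the excess is $(1-x_0)/K\ge1/(2K)$.

For given $n$ and $\eta$, the posterior converges to the prior in total variation as $\delta\downarrow0$. So for some $\delta>0$ its mean still lies outside the set $\{|t-t_0|\le\delta\}$. That set has positive probability under every Dirichlet prior.

**(b)** We use a scaling argument in the spirit of Kalai and Vempala (2006). Let $I(\theta)=\int_\Omega\exp\{-\theta(G_n-\min G_n)\}\,d\omega$. Shrinking $\Omega$ by a factor $t\in(0,1]$ toward a minimizer of the convex function $G_n$ shows that $I(\theta/t)\ge t^{C-1}I(\theta)$. Thus $\theta^{C-1}I(\theta)$ is nondecreasing.

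Taking its logarithmic derivative at $\theta=\eta n$ shows that the posterior mean of $G_n-\min G_n$ is at most $C/(\eta n)$. By Jensen's inequality, $G_n(\bar\omega)\le G_n(\omega^*)+C/(\eta n)$. Therefore

$$G(\bar\omega)-G(\omega^*)\le\frac C{\eta n}+T^+_{1/2}+\tfrac12d^2(\bar\omega).$$

Now (5) and (6) give $E\{G(\bar\omega)-G(\omega^*)\}\lesssim\psi+C/(\eta n)$. The same argument bounds the expected excess CRPS of a minimizer of $G_n$ by a constant times $\psi$. Finally, proposition 1 gives $\mathcal E(\bar\omega)\le G(\bar\omega)-G(\omega^*)+16/K$. ∎
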